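\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\begin{document}
\title{A Short Proof of the Likelihood Asymptotics\\
for Convolution-$t$ Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Hansen and Tong
that the maximum likelihood estimator of a convolution-$t$ distribution is
consistent, and is asymptotically normal when all degrees of freedom exceed
two. Identification and nonsingularity of the Fisher information both follow
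from uniqueness of partial fractions along a ray. The information matrix
equality follows from integration by parts in the parameter. No entry of the
Hessian or of the information matrix has to be computed.
\end{abstract}

\noindent{\small\textit{Keywords:} Convolution-$t$ distributions, maximum
likelihood, identification, Fisher information.}

\noindent{\small\textit{JEL Classification:} C01, C13, C46}

\section{Introduction}

Linear combinations of independent multivariate $t$-vectors can describe data
in which different clusters of shocks have different tails.
\citet{HT} introduced these \emph{convolution-$t$ distributions}, and their
main inferential result, Theorem~7, states that the maximum likelihood
estimator (MLE) is consistent and asymptotically normal. Their proof is
computational. It derives each block of the Hessian, evaluates a family of
weighted and logarithmic moments of the $t$-distribution, and compares the
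variance of the score with the expected Hessian block by block. It then
passes to the identified parameters through the Jacobian of a polar
decomposition, and bounds each block of the Hessian separately.

This paper proves the same theorem, under the same hypotheses, without these
calculations. The proof rests on three observations. First, along a suitably
parametrized ray from the mode, the derivative of the log-density is a
rational function with one pole per cluster. Its poles and residues identify
the parameters, and the same reasoning applied to the score shows that the
information matrix is nonsingular.\footnote{\citet{HT} infer nonsingularity
from identification. This step needs an argument, because the family
$N(\theta^{3},1)$ is identified and has zero information at $\theta=0$.
Lemma~\ref{lem:pd} supplies one.} Second, both likelihood identities follow
from $\int f_{\theta}=1$ once the derivatives are moved onto a test function
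of $\theta$. Third, the dominance conditions follow at once from the fact
that $\log(1+|w|^{2})$ has bounded first and second derivatives. Apart from
basic analysis and linear algebra, we use only the uniform law of large
numbers, the central limit theorem, and Slutsky's lemma.

The closest later work is \citet{CHT}, who develop the likelihood theory for
skew-$t$ clusters. Their identification proof combines the uniqueness theorem
for independent subspaces of \citet{GT} with two lemmas on tail behavior. It
is carried out under finite variance, and small degrees of freedom are treated
in a separate extension.\footnote{This description follows the main text of
that paper. We have not examined its appendices, where the more routine steps
below may have counterparts.} For convolution-$t$ distributions, one partial
fraction expansion replaces these ingredients and covers all finite degrees
of freedom. Likelihood theory for scalar independent components is found in
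\citet{LMS} and \citet{GMR}.

Several of our devices are borrowed. The concluding argument is the classical
one of \citet{Cramer} and \citet{Wald}, see \citet{NM}. Isolating poles is a
known route to identifiability of finite mixtures, including $t$-mixtures,
see e.g.\ \citet{HN}. Multiplicative perturbations of a mixing matrix are
standard in source separation, see \citet{CL}. The use of an interchange of
integrals to justify differentiation under the integral sign is also
classical, see e.g.\ \citet{Talvila}.

Section~\ref{sec:ct} writes the density in a convenient form.
Section~\ref{sec:lik} states four lemmas and the theorem,
Section~\ref{sec:sum} summarizes, and the Appendix contains the proofs.

\section{Convolution-$t$ Distributions}\label{sec:ct}

Fix cluster sizes $n_{1},\ldots,n_{K}$ with sum $n$. Let $X_{1},\ldots,X_{K}$
be independent, where $X_{k}$ is an $n_{k}$-dimensional $t$-vector with zero
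location, identity scale matrix, and $\nu_{k}\in(0,\infty)$ degrees of
freedom. For $\mu\in\R^{n}$ and an invertible matrix
$\Xi=(\Xi_{1},\ldots,\Xi_{K})$ with $\Xi_{k}\in\R^{n\times n_{k}}$, the vector
$Y=\mu+\sum_{k}\Xi_{k}X_{k}$ has a convolution-$t$ distribution. We denote its
density by $f_{\theta}$, where $\theta=(\mu,\Xi,\bnu)$, and we set
$\Omega_{k}=\Xi_{k}\Xi_{k}'$. Vectors and square matrices are partitioned by
the cluster sizes, with blocks such as $z_{k}$ and $\Xi_{kl}$, and $|\cdot|$
is the Euclidean norm.

It is convenient to absorb the degrees of freedom into the scale. Define
\[
L=(\sqrt{\nu_{1}}\,\Xi_{1},\ldots,\sqrt{\nu_{K}}\,\Xi_{K}),
\qquad a_{k}=\tfrac{1}{2}(\nu_{k}+n_{k}).
\]
Then $Y=\mu+LZ$, where $Z_{k}=X_{k}/\sqrt{\nu_{k}}$, and $Z$ has density
\[
g_{\bnu}(z)=\kappa(\bnu)\prod_{k=1}^{K}(1+|z_{k}|^{2})^{-a_{k}},
\qquad
\kappa(\bnu)=\prod_{k=1}^{K}\frac{\Gamma(a_{k})}{\Gamma(\nu_{k}/2)\pi^{n_{k}/2}}.
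\]
Hence $\ell_{\theta}=\log f_{\theta}$ is given by
\begin{equation}\label{eq:ll}
\ell_{\theta}(y)=c(\theta)-\sum_{k=1}^{K}a_{k}\log(1+|z_{k}|^{2}),
\qquad z=L^{-1}(y-\mu),
\end{equation}
with $c(\theta)=\log\kappa(\bnu)-\log|\det L|$. We will use only that $\kappa$
is positive and that $\kappa$ and $c$ are smooth. Since
$\int_{0}^{\infty}r^{p+n_{k}-1}(1+r^{2})^{-a_{k}}\,\mathrm{d}r<\infty$ for
$0<p<\nu_{k}$, polar coordinates give
\begin{equation}\label{eq:mom}
\E|Z|^{p}<\infty\quad\text{and}\quad\E|Y|^{p}<\infty
\qquad\text{for }0<p<\min_{k}\nu_{k}.
\end{equation}

\section{Likelihood Analysis}\label{sec:lik}

Following \citet{HT}, we remove rotations within clusters by taking the
diagonal blocks $\Xi_{kk}$ to be symmetric. We regard $\theta$ as the vector
of its $d=n+n^{2}+K-\sum_{k}n_{k}(n_{k}-1)/2$ free entries. Derivatives,
interior points, and the information matrix all refer to these coordinates.
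The set
\[
\U=\{\theta\in\R^{d}:\det\Xi\neq0\text{ and }0<\nu_{k}<\infty\text{ for all }k\}
\]
is open. From now on $\E$ denotes expectation under the true value
$\theta_{0}=(\mu_{0},\Xi_{0},\bnu_{0})$.

\begin{assumption}\label{as:compact}
The parameter space $\Theta$ is a compact subset of $\U$, and
$\theta_{0}\in\Theta$.
\end{assumption}

This is Assumptions 1 and 3 of \citet{HT}. Their Assumption 2 restricts the
number of Gaussian clusters and holds automatically when all $\nu_{k}$ are
finite.

\subsection{Identification}

The remaining hypothesis of their theorem is the normalization in their
Theorem~4, together with a convention for ordering the clusters.

\begin{assumption}\label{as:norm}
(a) The blocks $\Xi_{kk}$ are positive semidefinite on $\Theta$ and positive
definite at $\theta_{0}$. (b) If $\theta\in\Theta$ has location $\mu_{0}$ and
the same triplets $(n_{k},\nu_{k},\Omega_{k})$ as $\theta_{0}$ up to order,
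then it has them in the same order.
\end{assumption}

Any rule that selects one ordering gives (b), for instance the maximal trace
rule of \citet{HT}. The condition cannot be dropped, because reordering the
clusters does not change the distribution.

\begin{lem}[Identification]\label{lem:id}
The distribution of $Y$ determines $\mu$ and, up to order, the triplets
$(n_{k},\nu_{k},\Omega_{k})$. Under Assumptions \ref{as:compact} and
\ref{as:norm}, if $\theta\in\Theta$ and $f_{\theta}=f_{\theta_{0}}$ almost
everywhere, then $\theta=\theta_{0}$.
\end{lem}

\subsection{The Score, Hessian, and Information Matrix}

Let $\nabla\ell_{\theta}$ and $\nabla^{2}\ell_{\theta}$ be the gradient and
Hessian with respect to $\theta$. The next lemma gives envelopes of the same
orders as those that \citet{HT} obtain term by term.

\begin{lem}[Envelopes]\label{lem:env}
For each compact subset of $\U$ there is a constant $C$ such that, for all
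$\theta$ in that set and all $y\in\R^{n}$,
\[
|\ell_{\theta}(y)|\leq C\log(2+|y|),\qquad
|\nabla\ell_{\theta}(y)|^{2}+|\nabla^{2}\ell_{\theta}(y)|\leq C(1+|y|^{2}).
\]
\end{lem}

By \eqref{eq:mom}, the first envelope is always integrable, and the second is
integrable when $\min_{k}\nu_{0,k}>2$. In that case the Fisher information,
\[
\I=\E\left[\nabla\ell_{\theta_{0}}(Y)\nabla\ell_{\theta_{0}}(Y)'\right],
\]
is finite.

\begin{lem}[Likelihood identities]\label{lem:bartlett}
If $\theta_{0}\in\U$ and $\min_{k}\nu_{0,k}>2$, then
$\E\nabla\ell_{\theta_{0}}(Y)=0$ and $-\E\nabla^{2}\ell_{\theta_{0}}(Y)=\I$.
\end{lem}

\begin{rem*}
The textbook route to these identities assumes that
$\sup_{\theta}|\nabla f_{\theta}(y)|$, taken over a neighborhood of
$\theta_{0}$, is integrable in $y$, see \citet[theorem 3.3]{NM}. That
condition can fail here. If $n_{1}=1$, then $|\partial f_{\theta}/\partial\nu_{1}|$
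is of order $s^{-\nu_{1}-1}\log s$ at $y=\mu+s\Xi_{1}$ as $s\to\infty$. These
rays fill an open cone as $\Xi_{1}$ varies, so the supremum is not integrable
when $\nu_{1}+1\leq n$. Our proof needs a dominating function only in the
variable $z$, where the heavy directions do not move with $\theta$.
\end{rem*}

\begin{lem}[Nonsingularity]\label{lem:pd}
If $\theta_{0}\in\U$, $\min_{k}\nu_{0,k}>2$, and the diagonal blocks of
$\Xi_{0}$ are positive definite, then $\I$ is positive definite.
\end{lem}

\subsection{Asymptotic Properties of the MLE}

Let $Y_{1},\ldots,Y_{T}$ be independent with density $f_{\theta_{0}}$, and let
$\hat{\theta}_{T}$ be any measurable maximizer over $\Theta$ of the continuous
function $M_{T}(\theta)=T^{-1}\sum_{t=1}^{T}\ell_{\theta}(Y_{t})$.

\begin{thm}[Hansen and Tong, 2024, Theorem 7]\label{thm:main}
Let Assumptions \ref{as:compact} and \ref{as:norm} hold.
(i) Then $\hat{\theta}_{T}\overset{p}{\to}\theta_{0}$.
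(ii) If, in addition, $\min_{k}\nu_{0,k}>2$ and $\theta_{0}$ is an interior
point of $\Theta$, then $\I$ is invertible and
\[
\sqrt{T}(\hat{\theta}_{T}-\theta_{0})\overset{d}{\to}N(0,\I^{-1}).
\]
\end{thm}

Part (i) allows arbitrarily small positive degrees of freedom. Neither part
requires the $\nu_{k}$ or the $n_{k}$ to be distinct.

\section{Summary}\label{sec:sum}

We have derived consistency and asymptotic normality of the convolution-$t$
MLE from the form \eqref{eq:ll} of the log-density, using partial fractions,
the chain rule, and integration by parts. The closed-form expressions in
Theorems 5 and 6 of \citet{HT} remain useful for computing standard errors.
We have not rederived them, since the limit theorem does not depend on them.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix of Proofs}

\noindent\textbf{Proof of Lemma \ref{lem:id}.}
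Suppose that $\theta$ and $\tilde{\theta}$ give the same distribution. By
continuity, $\ell_{\theta}=\ell_{\tilde{\theta}}$ everywhere. The unique
maximizer of \eqref{eq:ll} is $y=\mu$, so $\mu=\tilde{\mu}$.

Let $B_{k}\in\R^{n_{k}\times n}$ be the $k$-th block of rows of $L^{-1}$, and
put $Q_{k}=B_{k}'B_{k}$. The $Q_{k}$ are nonzero and distinct, because their
ranges are the row spaces of the $B_{k}$, which are linearly independent.
Define $\tilde{Q}_{k}$ in the same way. Choose $u\in\R^{n}$ such that
$Q\mapsto u'Qu$ is one-to-one on the finite set of symmetric matrices
\[
\{0\}\cup\{Q_{k}\}_{k}\cup\{\tilde{Q}_{k}\}_{k}.
\]
This is possible because $u$ only has to avoid the zeros of finitely many
nonzero polynomials. For $s>0$, \eqref{eq:ll} gives
\[
-\frac{\mathrm{d}}{\mathrm{d}s}\,\ell_{\theta}(\mu+\sqrt{s}\,u)
=\sum_{k=1}^{K}\frac{a_{k}}{s+1/(u'Q_{k}u)}.
\]
This rational function has $K$ distinct poles, with residues $a_{k}>0$, and
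$\tilde{\theta}$ yields the same function. Hence the pairs $(u'Q_{k}u,a_{k})$
agree with the pairs $(u'\tilde{Q}_{k}u,\tilde{a}_{k})$ up to order. By the
choice of $u$, the same is true of $(Q_{k},a_{k})$ and
$(\tilde{Q}_{k},\tilde{a}_{k})$. These pairs determine the triplets. Indeed,
$S=(\sum_{k}Q_{k})^{-1}=LL'$ satisfies $SB_{k}'=L(B_{k}L)'=\sqrt{\nu_{k}}\,\Xi_{k}$,
so that
\[
n_{k}=\operatorname{rank}Q_{k},\qquad \nu_{k}=2a_{k}-n_{k},\qquad
\Omega_{k}=SQ_{k}S/\nu_{k}.
\]

For the second claim, Assumption \ref{as:norm}(b) now shows that $\theta$ and
$\theta_{0}$ have the same $\nu_{k}$ and $\Omega_{k}$ for each $k$. We recover
$\Xi$ as in \citet[equation 29]{CHT}. The $(l,k)$ block of $\Omega_{k}$ is
$\Xi_{lk}\Xi_{kk}$. Taking $l=k$ gives $\Xi_{kk}=\Xi_{0,kk}$, by uniqueness of
the positive semidefinite square root. This block is invertible, so
$\Xi_{lk}=\Xi_{0,lk}$ for all $l$.\hfill$\square$

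\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:env}.}
The function $h(w)=\log(1+|w|^{2})$ has gradient $2w/(1+|w|^{2})$ and Hessian
$2I/(1+|w|^{2})-4ww'/(1+|w|^{2})^{2}$, both of which are bounded. The vector
$z=L^{-1}(y-\mu)$ and its $\theta$-derivatives of orders one and two are affine
in $y$, with coefficients that are continuous on $\U$. On a compact set they
are therefore bounded by a multiple of $1+|y|$. Thus
$0\leq h(z_{k})\leq C\log(2+|y|)$, and by the chain rule the
$\theta$-derivatives of $h(z_{k})$ of order $j=1,2$ are bounded by
$C(1+|y|)^{j}$. Since $c$ and $a_{k}$ are smooth in $\theta$, the product rule
applied to \eqref{eq:ll} gives the result.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:bartlett}.}
Choose $\nu_{*}>2$ and an open ball $\N$ around $\theta_{0}$, with closure in
$\U$, on which all $\nu_{k}\geq\nu_{*}$. On this ball
$g_{\bnu}\leq Cg_{\bnu_{*}}$, where $\bnu_{*}=(\nu_{*},\ldots,\nu_{*})$. Let
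$D$ be a partial derivative $\partial_{i}$ or $\partial_{i}\partial_{j}$ with
respect to $\theta$. Then $p_{\theta}=(Df_{\theta})/f_{\theta}$ equals
\begin{equation}\label{eq:p}
\partial_{i}\ell_{\theta}\qquad\text{or}\qquad
\partial_{i}\partial_{j}\ell_{\theta}
+\partial_{i}\ell_{\theta}\,\partial_{j}\ell_{\theta},
\end{equation}
respectively. Substituting $y=\mu+Lz$, we write
\[
m(\theta):=\int Df_{\theta}(y)\,\mathrm{d}y
=\int p_{\theta}(\mu+Lz)\,g_{\bnu}(z)\,\mathrm{d}z.
\]
The last integrand is continuous in $\theta$. By Lemma \ref{lem:env}, its
absolute value is bounded on $\N$ by $C(1+|z|^{2})g_{\bnu_{*}}(z)$, which is
integrable by \eqref{eq:mom}. Hence $m$ is continuous on $\N$, and
$\int|Df_{\theta}(y)|\,\mathrm{d}y$ is bounded on $\N$.

Let $\varphi$ be smooth with compact support in $\N$. Fubini's theorem,
integration by parts in $\theta$, and $\int f_{\theta}(y)\,\mathrm{d}y=1$ give
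\[
\int\varphi\,m\,\mathrm{d}\theta
=\iint\varphi(\theta)\,Df_{\theta}(y)\,\mathrm{d}\theta\,\mathrm{d}y
=\pm\iint D\varphi(\theta)\,f_{\theta}(y)\,\mathrm{d}\theta\,\mathrm{d}y
=\pm\int D\varphi\,\mathrm{d}\theta=0.
\]
Since $\varphi$ is arbitrary and $m$ is continuous, $m(\theta_{0})=0$. So both
expressions in \eqref{eq:p} have mean zero at $\theta_{0}$, which is the
claim.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:pd}.}
Suppose that $v'\I v=0$. We evaluate everything at $\theta_{0}$, and a dot
denotes the derivative in the direction $v$ with $y$ held fixed. Then
$\E\dot{\ell}(Y)^{2}=0$. As $\dot{\ell}$ is continuous and the density is
positive, $\dot{\ell}$ vanishes identically. Put $b=L^{-1}\dot{\mu}$ and
$H=L^{-1}\dot{L}$. Differentiating $y=\mu+Lz$ gives $\dot{z}=-(b+Hz)$, so by
\eqref{eq:ll},
\begin{equation}\label{eq:score}
\dot{c}-\sum_{k=1}^{K}\dot{a}_{k}\log(1+|z_{k}|^{2})
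+\sum_{k=1}^{K}\frac{2a_{k}\,z_{k}'(b+Hz)_{k}}{1+|z_{k}|^{2}}=0
\qquad\text{for all }z\in\R^{n}.
\end{equation}
The gradient of the left side with respect to $z_{k}$ at $z=0$ is
$2a_{k}b_{k}$, so $b=0$.

Next take any $u\in\R^{n}$ for which the numbers $r_{k}=|u_{k}|^{2}$ are
positive and distinct. Set $z=\sqrt{s}\,u$ in \eqref{eq:score} and
differentiate in $s>0$ to get
\[
\sum_{k=1}^{K}\left[\frac{2a_{k}\,u_{k}'(Hu)_{k}}{(1+sr_{k})^{2}}
-\frac{\dot{a}_{k}r_{k}}{1+sr_{k}}\right]=0.
\]
By uniqueness of partial fractions, for each $k$ we have $\dot{a}_{k}=0$ and
\[
u_{k}'(Hu)_{k}=u_{k}'H_{kk}u_{k}+\sum_{l\neq k}u_{k}'H_{kl}u_{l}=0.
\]
Such vectors $u$ are dense, so this identity holds for all $u$. Hence $H_{kk}$
is skew-symmetric and $H_{kl}=0$ for $l\neq k$.

It follows from $\dot{L}=LH$ that $\dot{L}_{kk}=L_{kk}H_{kk}$. The block
$L_{kk}=\sqrt{\nu_{k}}\,\Xi_{kk}$ is symmetric throughout $\U$, so
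$\dot{L}_{kk}$ is symmetric. The product of a skew-symmetric and a symmetric
matrix has trace zero, and therefore
\[
0=\operatorname{tr}(H_{kk}'\dot{L}_{kk})
=\operatorname{tr}(H_{kk}'L_{kk}H_{kk}).
\]
Since $L_{kk}$ is positive definite, $H_{kk}=0$. We have shown that
$\dot{\mu}=0$, $\dot{\bnu}=0$, and $\dot{L}=0$. Thus $\dot{\Xi}=0$ as well,
and $v=0$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We use the uniform law of large numbers in the following form
\citep[lemma 2.4]{NM}. Let $Y_{t}$ be i.i.d., and let $q_{\theta}(y)$ be
measurable in $y$ and continuous in $\theta$ on a compact set, with
$|q_{\theta}(y)|\leq G(y)$ and $\E G(Y_{1})<\infty$. Then
$\E q_{\theta}(Y_{1})$ is continuous in $\theta$, and
$\sup_{\theta}|T^{-1}\sum_{t}q_{\theta}(Y_{t})-\E q_{\theta}(Y_{1})|
\overset{p}{\to}0$.

(i) By Lemma \ref{lem:env} and \eqref{eq:mom}, this law applies to
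$\ell_{\theta}$ on $\Theta$. Put $M(\theta)=\E\ell_{\theta}(Y)$. Since
$\log x\leq x-1$, with equality only at $x=1$,
\[
M(\theta)-M(\theta_{0})\leq\E\left[f_{\theta}(Y)/f_{\theta_{0}}(Y)\right]-1=0,
\]
with equality only if $f_{\theta}=f_{\theta_{0}}$ almost everywhere. By Lemma
\ref{lem:id}, $\theta_{0}$ is thus the unique maximizer of the continuous
function $M$ on the compact set $\Theta$. So for every $\varepsilon>0$ there
is a $\delta>0$ such that $M(\theta_{0})-M(\theta)\geq\delta$ whenever
$\theta\in\Theta$ and $|\theta-\theta_{0}|\geq\varepsilon$. On the other hand,
$M_{T}(\hat{\theta}_{T})\geq M_{T}(\theta_{0})$ implies
\[
M(\theta_{0})-M(\hat{\theta}_{T})\leq2\sup_{\Theta}|M_{T}-M|\overset{p}{\to}0.
\]
Hence $\hat{\theta}_{T}\overset{p}{\to}\theta_{0}$.

(ii) With probability tending to one, $\hat{\theta}_{T}$ lies in a fixed open
ball around $\theta_{0}$ that is contained in $\Theta$. On that event
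$\nabla M_{T}(\hat{\theta}_{T})=0$, so
\[
\sqrt{T}\,\nabla M_{T}(\theta_{0})=J_{T}\,\sqrt{T}(\hat{\theta}_{T}-\theta_{0}),
\qquad
J_{T}=-\int_{0}^{1}\nabla^{2}M_{T}
\bigl(\theta_{0}+s(\hat{\theta}_{T}-\theta_{0})\bigr)\,\mathrm{d}s.
\]
Now $\E|Y|^{2}<\infty$, so by Lemma \ref{lem:env} the uniform law applies to
$\nabla^{2}\ell_{\theta}$. Together with (i) and Lemma \ref{lem:bartlett}, it
gives $J_{T}\overset{p}{\to}-\E\nabla^{2}\ell_{\theta_{0}}(Y)=\I$, which is
invertible by Lemma \ref{lem:pd}. The scores $\nabla\ell_{\theta_{0}}(Y_{t})$
are i.i.d.\ with mean zero and variance $\I$ by Lemma \ref{lem:bartlett}, so
the central limit theorem gives
$\sqrt{T}\,\nabla M_{T}(\theta_{0})\overset{d}{\to}N(0,\I)$. By Slutsky's
lemma, $\sqrt{T}(\hat{\theta}_{T}-\theta_{0})\overset{d}{\to}N(0,\I^{-1})$.
\hfill$\square$

\end{document}
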